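# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF THE RMILHS HYBRID CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

The RMILHS method of Hemici, Khelladi and Benterki is a restarted conjugate gradient method whose parameter is a convex combination of $\beta_k^{RMIL}$ and $\beta_k^{HS}$. We give a short, self-contained proof of their global convergence theorem. We assume a bounded level set, a Lipschitz continuous gradient, descent directions and strong Wolfe steps. With Powell's restart test, we obtain $\liminf\|g_k\|=0$ for every choice of the convex weight. The proof needs no sufficient descent condition, no upper bound on $\beta_k$ or $\|d_k\|$, and no lower bound on the stepsize. For the weight exactly as printed in the original paper and stepsizes at most one, a separate short argument gives $\lim\|g_k\|=0$ under any restart test.

*Keywords:* unconstrained optimization, conjugate gradient method, Powell restart, strong Wolfe line search, global convergence

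*Classification:* 65K05, 90C26, 90C30

## 1. INTRODUCTION

Conjugate gradient methods store only a few vectors, and so they are a standard choice for large problems of the form

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ continuously differentiable. Writing $g_k=\nabla f(x_k)$, they generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. Among the many choices of $\beta_k$ (see the survey [5]), those of Hestenes and Stiefel [7] and of Rivaie et al. [11] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{RMIL}=\frac{g_{k+1}^Ty_k}{\|d_k\|^2}.$$

Hemici, Khelladi and Benterki [6] combined these two parameters and added the restart test of Powell [9]. Their main result [6, Theorem 2.3] assumes a bounded level set, a Lipschitz continuous gradient and the sufficient descent condition

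$$g_k^Td_k\le -c\|g_k\|^2\quad\text{for all }k,\text{ with a constant }c>0. \tag{3}$$

It concludes that either $g_k=0$ for some $k$, or $\liminf_{k\to\infty}\|g_k\|=0$.

Such a statement is not automatic. Powell [10] showed that the Polak–Ribière method, which coincides with HS under exact line searches, can fail to converge. Gilbert and Nocedal [3] proved convergence for nonnegative parameters having their Property (\*), under sufficient descent. Dai et al. [1] removed the sufficient descent requirement for strong Wolfe steps, and Hager and Zhang [4] adapted the argument of [3] to their own method. Dai and Yuan [2] showed that the three-term Beale–Powell restart algorithm can fail, and that a modification of it converges.

Our purpose is to prove the theorem of [6] directly and briefly. If the gradients stayed away from zero, the restarts would cease. Powell's test would then keep every step long, while the angle between successive steps would tend to zero, and a bounded sequence cannot move in this way. The opposition between long steps and slowly turning directions is the idea of Gilbert and Nocedal [3]. The simplification is that, for this method, each part of it takes a single inequality.

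Section 2 recalls the method and contains all the proofs. Section 3 compares them with the earlier arguments, and Section 4 concludes.

## 2. THE HYBRID METHOD AND ITS CONVERGENCE

The RMILHS parameter is

$$\beta_k=(1-\theta_k)\beta_k^{RMIL}+\theta_k\beta_k^{HS},\qquad 0\le\theta_k\le1. \tag{4}$$

The stepsize $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{5}$$

where $0<\rho<\sigma<1$. Powell's restart test is

$$|g_{k+1}^Tg_k|\ge0.2\,\|g_{k+1}\|^2. \tag{6}$$

### 2.1. Algorithm RMILHS

**Step 0:** Choose $x_0$ and put $d_0=-g_0$, $k=0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Take $\alpha_k>0$ satisfying (5) and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3:** Choose $\theta_k\in[0,1]$ and form $\beta_k$ by (4).

**Step 4:** If the restart test holds, put $d_{k+1}=-g_{k+1}$. Otherwise put $d_{k+1}=-g_{k+1}+\beta_kd_k$.

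**Step 5:** Increase $k$ by one and return to Step 1.

In [6], one has in addition $\sigma<\frac12$, $\alpha_k\le1$ and

$$\theta_k=\min\{1,\max\{0,\theta_k^{NT}\}\},\qquad \theta_k^{NT}=\frac{-s_k^Tg_{k+1}+y_k^Tg_{k+1}-\beta_k^{RMIL}y_k^Td_k}{(\beta_k^{RMIL}-\beta_k^{HS})\,y_k^Td_k}. \tag{7}$$

When $\beta_k^{RMIL}=\beta_k^{HS}$, the value of $\theta_k$ is irrelevant. The value $\alpha_{k+1}=1$ set in [6] at a restart is superseded by the next line search.

Two apparent misprints in [6] affect the definition of the method.

- The analysis there uses the test (6), see [6, eq. (18)], but the algorithm listing omits the square.
- Solving [6, eq. (12)] for the weight gives $-\theta_k^{NT}$ rather than $\theta_k^{NT}$.

Theorem 2.2, our main result, treats Powell's test with an arbitrary weight, so the sign does not matter. Theorem 2.3 treats the printed weight (7) with an arbitrary test, so the square does not matter. The method is therefore covered both as intended and as literally printed.

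### 2.2. Convergence Analysis

As in [6], the line search is understood to succeed at each iteration. We assume the following.

**(i)** The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded, say $\|x\|\le M$ on $\mathcal L$.

**(ii)** For some $L>0$, we have $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$ for all $x,z\in\mathcal L$.

**(iii)** $g_k^Td_k<0$ whenever $g_k\ne0$.

Condition (3) implies (iii), so these assumptions follow from those of [6, Theorem 2.3].

There is nothing to prove if the algorithm stops, so from now on $g_k\neq0$ for all $k$. Define the unit direction and the rate of descent along it by

$$u_k=\frac{d_k}{\|d_k\|},\qquad e_k=-g_k^Tu_k>0.$$

Then $s_k=\|s_k\|u_k$, and (5) reads

$$f(x_k)-f(x_{k+1})\ge\rho\,e_k\|s_k\|,\qquad |g_{k+1}^Tu_k|\le\sigma e_k. \tag{8}$$

In particular, all iterates lie in the compact set $\mathcal L$. We begin with Zoutendijk's classical observation [12].

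**Lemma 2.1.** Under (i)–(iii), we have $y_k^Tu_k\ge(1-\sigma)e_k>0$ and $e_k\to0$.

*Proof.* By (8) and (ii), $(1-\sigma)e_k\le y_k^Tu_k\le L\|s_k\|$. Hence $f(x_k)-f(x_{k+1})\ge\rho(1-\sigma)e_k^2/L$. The left side tends to zero, because $f(x_k)$ is decreasing and bounded below. □

**Theorem 2.2.** Let Algorithm RMILHS use Powell's test (6) and any weights $\theta_k\in[0,1]$, and let (i)–(iii) hold. Then either $g_k=0$ for some $k$, or

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Assume instead that $\|g_k\|\ge t>0$ for all $k$.

*The steps are long.* A restart gives $e_{k+1}=\|g_{k+1}\|\ge t$. Since $e_k\to0$, the test (6) fails for all large $k$, and we consider only such $k$. Then

$$g_{k+1}^Ty_k=\|g_{k+1}\|^2-g_{k+1}^Tg_k\ge0.8\,\|g_{k+1}\|^2.$$

As $d_k^Ty_k>0$, both $\beta_k^{RMIL}$ and $\beta_k^{HS}$ are positive, and so is $\beta_k$. Also, by (ii) and the Cauchy–Schwarz inequality,

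$$L\|s_k\|\ge\|y_k\|\ge0.8\,\|g_{k+1}\|\ge0.8\,t. \tag{9}$$

*The turns are small.* By (2), $g_{k+1}=a\,u_k-b\,u_{k+1}$ with $a=\beta_k\|d_k\|>0$ and $b=\|d_{k+1}\|$. The triangle inequality gives $a+b\ge t$. Since $u_k$ and $u_{k+1}$ are unit vectors, (8) yields

$$\frac t2\,\|u_{k+1}-u_k\|^2\le(a+b)(1-u_k^Tu_{k+1})=g_{k+1}^T(u_k-u_{k+1})\le\sigma e_k+e_{k+1}\longrightarrow0. \tag{10}$$

*The iterates escape.* By (9) and (i),

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|s_k\|+x_{k+1}^T(u_{k+1}-u_k)\ge\frac{0.8\,t}{L}-M\|u_{k+1}-u_k\|. \tag{11}$$

By (10), the right side tends to $0.8\,t/L>0$. Thus $x_k^Tu_k\to+\infty$, which contradicts $x_k^Tu_k\le M$. □

This proves [6, Theorem 2.3] for the method with Powell's test. The next result is independent of Theorem 2.2. It is needed only if the missing square in the listing of [6] is taken literally.

**Theorem 2.3.** Let Algorithm RMILHS use the weights (7), stepsizes $\alpha_k\le1$ and any restart test, and let (i)–(iii) hold. Then either $g_k=0$ for some $k$, or

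$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Let $\mu$ bound $\|\nabla f\|$ on $\mathcal L$, and put $\kappa=\sigma/(1-\sigma)$. If $\beta_k^{HS}\ne\beta_k^{RMIL}$, substituting $y_k^Tg_{k+1}=\beta_k^{HS}y_k^Td_k$ into (7) gives

$$(1+\theta_k^{NT})(\beta_k^{HS}-\beta_k^{RMIL})=\frac{s_k^Tg_{k+1}}{y_k^Td_k}=\alpha_k\frac{g_{k+1}^Tu_k}{y_k^Tu_k}.$$

Now $0\le\theta_k\le|1+\theta_k^{NT}|$, so (4), (8) and Lemma 2.1 give $|\beta_k-\beta_k^{RMIL}|\le\kappa\alpha_k$. This inequality is trivial if $\beta_k^{HS}=\beta_k^{RMIL}$. Since $\|y_k\|\le L\alpha_k\|d_k\|\le L\|d_k\|$, we obtain

$$|\beta_k|\,\|d_k\|\le\frac{\mu\|y_k\|}{\|d_k\|}+\kappa\|s_k\|\le\mu L+2\kappa M=:B.$$

At a restart, redefine $\beta_k=0$, so that (2) and this bound hold for every $k$. Then $\|d_{k+1}\|\le\mu+B$, and by (8) and Lemma 2.1,

$$\|g_{k+1}\|^2=g_{k+1}^T(\beta_kd_k-d_{k+1})\le B\sigma e_k+(\mu+B)e_{k+1}\longrightarrow0.$$

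□

## 3. COMMENTARIES

**The original proof.** The argument in [6] bounds $\beta_k^{HS}$ and $\beta_k^{RMIL}$ separately, seeks a positive lower bound for $\alpha_k$, deduces a bound for $\|d_k\|$, and applies Zoutendijk's condition. The stepsize bound rests on [6, eq. (41)], which says that a longer trial step was rejected. That is a property of backtracking, and it does not follow from (5). The proof of Theorem 2.2 uses none of these bounds.

**The Gilbert–Nocedal route.** This is the closest earlier argument that we know. Under (3) and Powell's test, one can check that $\beta_k\ge0$ and that Property (\*) holds, and then apply [3, Theorem 4.3]. The work is then done inside that theorem, in three stages, each of which is replaced here.

- In [3], Property (\*) and estimates for products of the $\beta_j^2$ control the growth of $\|d_k\|$. They show that more than half of the steps are long in suitable blocks of iterations. Here (9) shows at once that *every* late step is long.
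- In [3], sufficient descent is used to prove $\sum\|u_{k+1}-u_k\|^2<\infty$, and removing it takes a further argument [1]. Here convergence of the terms to zero is enough, and it follows from the identity in (10).
- In [3], a block length and a starting index are chosen, and the displacement over the block is estimated. Here it suffices to follow the single number $x_k^Tu_k$ in (11).

**Other credits.** The lower bound on $g_{k+1}^Ty_k$ from a test of Powell's type is standard, see for instance [8, eq. (2.34)]. We claim no priority for it or for its immediate consequence (9), and we have not compared our argument with the proof for the three-term method in [2]. Using the slopes at two consecutive iterations in place of sufficient descent, as in (10) and in the last line of Theorem 2.3, is an idea of Dai et al. [1].

**Scope.** The proof of Theorem 2.2 uses (4) only to know that $\beta_k\ge0$ when (6) fails. Under (i)–(iii), (5) and Powell's test, it therefore applies to any parameter with this property.

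We neither use nor reprove the sufficient descent result [6, Theorem 2.1]. Its conclusion (3) is an explicit hypothesis of [6, Theorem 2.3], and we have weakened that hypothesis to (iii). In fact, (iii) holds whenever the iteration can be carried out. Indeed, (5) forces $g_k^Td_k\le0$, and equality would give $d_k^Ty_k=0$, leaving $\beta_k^{HS}$ undefined.

## 4. CONCLUSION

For a bounded level set, a Lipschitz continuous gradient, descent directions and strong Wolfe steps, the global convergence of RMILHS with Powell's test follows from Zoutendijk's observation and the three inequalities (9)–(11). The choice of the convex weight plays no role. With the weight printed in [6] and $\alpha_k\le1$, the whole sequence of gradients tends to zero under the same assumptions, whichever restart test is used.
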